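\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\plug}{\mathrm{plug}}
\newcommand{\UA}{\mathrm{UA}}
\newcommand{\off}{\mathrm{off}}
\newcommand{\Doff}{\mathcal{D}_{\mathrm{off}}}
\newcommand{\Yb}{\overline{Y}}
\newcommand{\op}{o_{\PP}}

\title{A Short Proof of the Regret Gain from Uncertainty-Aware Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exploration parameters are often tuned in a simulator fitted to offline data. Guo, Xu, Xu and Zhang (2026) studied this practice for UCB and Thompson Sampling in two-armed Gaussian bandits. They proved that tuning on an ensemble of perturbed simulators never worsens the growth rate of regret, and improves it from polynomial to logarithmic on an event whose probability tends to $1/4$. We give a short, self-contained proof of their theorem and of the regret asymptotics behind it, for both algorithms at once. One integral bounds the regret below, at and above the critical exploration level. A pigeonhole argument gives the matching logarithmic lower bound, and a comparison with a single candidate handles both selection rules.
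\end{abstract}

\section{Introduction}

An online learner must be told how much to explore before it is deployed. When offline data are available, a natural approach is to fit a simulator and keep the setting that does best in it. This is the \emph{Plug-In} rule. The \emph{Uncertainty-Aware} (UA) rule scores each setting by its average performance over simulators drawn around the fitted one.

\citet{guo2026} compare the two rules for UCB and Thompson Sampling (TS). Their main theorem, restated below as Theorem~\ref{thm:main}, says that UA is asymptotically never worse and is far better with nonvanishing probability. Their proof, the only one we know of, has a separate appendix for each algorithm and rests on eight auxiliary lemmas, two of which have five parts.

We prove the theorem at full strength, together with their Theorem~1 and Proposition~2, from two lemmas. Beyond textbook probability, we use only the usual estimates of the Gaussian tail. There are three simplifications.

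\begin{enumerate}[leftmargin=*]
\item \textbf{One upper bound in place of six.} The original proof gives three upper bounds for each algorithm: a general one, a sharp one above the critical exploration level, and a sharp one at that level. Lemma~\ref{lem:upper} does the work of all six. We compare the sum over pull counts with an integral \emph{before} estimating any tail. The dependence on the gap then factors out exactly, and the remaining integral is bounded in the same way in every regime.

\item \textbf{A logarithmic lower bound by pigeonhole.} For TS, the original proof first shows that both arms are explored, using geometric waiting times, and then couples the adaptive pulls with a binomial variable. Lemma~\ref{lem:lower} needs neither step. If regret is logarithmic, then some long \emph{deterministic} block of rounds is unlikely to contain a suboptimal pull. Comparing the two indices at one round of this block gives the sharp constant.

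\item \textbf{One selection argument in place of four.} Plug-In is an ensemble with a single member, so Theorem~\ref{thm:ensemble} covers both rules and both algorithms. Its proof always compares against the same candidate, and Fatou's lemma removes the need for lower bounds that are uniform in the gap.
\end{enumerate}

\section{Problem setup}
\label{sec:setup}

\textbf{Bandit environment.}
An environment is a pair $\nu=(\cN(\mu_1,v_1),\cN(\mu_2,v_2))$ with $v_1,v_2>0$ and gap $\Delta=|\mu_1-\mu_2|>0$. The arms have independent sequences of i.i.d.\ rewards. We write $\Yb_{a,n}$ for the mean of the first $n$ rewards of arm $a$, and $N_a(t)$ for its number of pulls through round $t$.

\textbf{Candidate algorithms.}
The exploration parameter $\theta$ lies in a compact interval $\Theta=[\underline\theta,\overline\theta]\subset(0,\infty)$. After pulling each arm once, both algorithms choose in round $t\ge3$ an arm with the largest index
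\begin{equation}
\label{eq:index}
U_a(t)=\Yb_{a,N_a(t-1)}+\xi_{a,t}\sqrt{\theta/N_a(t-1)}.
\end{equation}
For UCB, $\xi_{a,t}=\sqrt{2\log t}$. For TS with a flat prior and working variance $\theta$, the multipliers $\xi_{a,t}$ are i.i.d.\ $\cN(0,1)$ and independent of the rewards. The regret $\Reg_T(\theta;\nu)$ is $\Delta$ times the expected number of suboptimal pulls in $T$ rounds. Every statement below applies to either algorithm.

\textbf{Offline dataset.}
The true environment $M^*$ has means $\mu_1>\mu_2$ and a common variance $\sigma^2\in(\underline\theta,\overline\theta)$. The dataset $\Doff$ holds $T_{1,\off}=\lfloor T_\off/2\rfloor$ rewards from each arm, where $T_\off\ge4$. The sample means and variances are $\widehat\mu_a$ and $\widehat\sigma_a^2$, and $\widehat a$ is the arm with the larger sample mean.

\textbf{Selection rules.}
With $Z_1,Z_2$ independent standard normals, independent of $\Doff$, the fitted and perturbed simulators are
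\begin{equation}
\label{eq:simulators}
\widehat M=\big(\cN(\widehat\mu_a,\widehat\sigma_a^2)\big)_{a=1,2},
\qquad
\widetilde M=\Big(\cN\big(\widehat\mu_a+\widehat\sigma_aZ_a/\sqrt{T_{1,\off}},\ \widehat\sigma_a^2\big)\Big)_{a=1,2}.
\end{equation}
The Plug-In choice $\widehat\theta_{\plug,T}$ minimizes $\Reg_T(\theta;\widehat M)$ over $\Theta$, and the UA choice $\widehat\theta_{\UA,T}$ minimizes $\E[\Reg_T(\theta;\widetilde M)\mid\Doff]$. Equivalently, each maximizes the corresponding expected reward. Minimizers exist (Proposition~\ref{prop:existence}), and any of them may be used.

\subsection{Related work}

The setting and the results of Section~\ref{sec:mab} are due to \citet{guo2026}, apart from a small gain in uniformity noted there. We also keep three short steps of their proof: the continuity argument for existence, the unlucky first reward that causes polynomial regret, and the final case analysis with its event of limiting probability $1/4$. The second step builds on \citet{fan2025}, who trace large regret to poor early rewards of the best arm and prove polynomial lower bounds for misspecified UCB. For bounded rewards, UCB with too small a bonus was studied by \citet{salomon2011}.

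Viewing TS and variants of UCB \citep{auer2002} as perturbed sample means, as in \eqref{eq:index}, follows \citet{kim2019} and \citet{vaswani2020}. Our upper bound starts from the standard split at a level just below the best mean \citep[Chapters 8 and 36]{lattimore2020} and from the odds argument of \citet{agrawal2013}. Truncating the odds at $T$ appears in \citet{kveton2019} and \citet{guo2026}. We reprove these steps. Our simplification lies in how the resulting sum is evaluated.

For a fixed parameter, the typical number of suboptimal pulls was determined by \citet{cowan2015} for UCB-type rules, by \citet{fan2022} for UCB and TS, and by \citet{han2026} for generalized TS. Selection requires a bound that is uniform in $\theta$. For UCB, \citet{guo2026} obtain one by examining the last pull of the best arm. Our choice of a block makes such a one-round comparison work for TS as well.

\section{Plug-In vs.\ UA selection in two-armed bandits}
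\label{sec:mab}

This section states the results. Complete proofs are in Appendix~\ref{app:proofs}.

\subsection{Costs of too little and too much exploration}

\begin{theorem}[Asymmetric regret]
\label{thm:regret}
Let $\nu$ have gap $\Delta$, and let $v$ be the variance of its optimal arm. As $T\to\infty$, uniformly in $\theta\in\Theta$:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\dfrac{\log\Reg_T(\theta;\nu)}{\log T}=\Big(1-\dfrac{\theta}{v}\Big)_++o(1)$;
\item $\dfrac{\Reg_T(\theta;\nu)}{\log T}\ge\dfrac{2\theta}{\Delta}+o(1)$, with equality for $\theta\ge v$.
\end{enumerate}
\end{theorem}

Taking $\nu=M^*$ and fixing $\theta$ gives Theorem~1 of \citet{guo2026}. The equality in (ii) is uniform down to the critical level $\theta=v$, whereas their uniform statement stays a fixed distance above it.

The two algorithms behave alike because, over $T^{1-o(1)}$ rounds, the largest multiplier is about $\sqrt{2\log T}$ in both. An arm with $n$ pulls therefore receives a bonus of up to about $\sqrt{2\theta\log T/n}$. For the worse arm, this covers the gap until $n\approx2\theta\log T/\Delta^2$. For the better arm, the first reward is too low for the bonus to rescue it with probability $T^{-\theta/v+o(1)}$.

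\subsection{UA selection explores more and lowers regret}

Let $\Pi_\Theta(x)$ be the point of $\Theta$ nearest to $x$, and set
\[
c_\plug=\Pi_\Theta(\widehat\sigma_{\widehat a}^2),
\qquad
c_\UA=\Pi_\Theta(\widehat\sigma_1^2\vee\widehat\sigma_2^2).
\]

\begin{proposition}[Selected exploration levels]
\label{prop:levels}
Almost surely,
\[
\liminf_{T\to\infty}\widehat\theta_{\UA,T}\ \ge\ c_\UA\ \ge\ c_\plug\ =\ \lim_{T\to\infty}\widehat\theta_{\plug,T}.
\]
\end{proposition}

Plug-In tunes to the variance of the arm that looks best. UA must allow for both variances, because either arm can be best in $\widetilde M$. To measure the effect at deployment, define for $j\in\{\plug,\UA\}$
\[
r_{j,T}=\Reg_T(\widehat\theta_{j,T};M^*),
\qquad
q_j=\Big(1-\frac{c_j}{\sigma^2}\Big)_+,
\qquad
G(\Doff)=\liminf_{T\to\infty}\frac{\log r_{\plug,T}}{\log r_{\UA,T}}.
\]

\begin{theorem}[Regret gain of UA selection]
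\label{thm:main}
For UCB and for TS:
\begin{enumerate}[label=\textup{(\roman*)}]
\item For every $T_\off\ge4$, almost surely $G(\Doff)\ge1$ and
\begin{equation}
\label{eq:exponents}
\limsup_{T\to\infty}\frac{\log r_{\UA,T}}{\log T}\ \le\ q_\UA\ \le\ q_\plug\ =\ \lim_{T\to\infty}\frac{\log r_{\plug,T}}{\log T}.
\end{equation}
\item Almost surely on $\mathcal A=\{\widehat\sigma_{\widehat a}^2<\sigma^2<\widehat\sigma_{3-\widehat a}^2\}$, we have $q_\plug>0$, $r_{\UA,T}=O(\log T)$ and $G(\Doff)=\infty$. Moreover,
\[
\liminf_{T_\off\to\infty}\PP\big(G(\Doff)=\infty\big)\ \ge\ \lim_{T_\off\to\infty}\PP(\mathcal A)=\frac14.
\]
\end{enumerate}
\end{theorem}

These two statements contain Proposition~2 and Theorem~3 of \citet{guo2026}, as well as the more detailed selection theorems in their Appendices D and E.

\section{Discussion}

The proof uses only two features of the ensemble: which arms can be optimal, and a mild moment condition on the gap. It therefore also applies to a finite ensemble, with $k$ members drawn once from \eqref{eq:simulators}. If $\widehat a$ is optimal in every member, then the selected parameter tends to $c_\plug$ by Theorem~\ref{thm:ensemble}, and the corresponding ratio $G$ almost surely equals $1$ by Theorem~\ref{thm:regret}. For fixed $k$, this event has probability tending to one as $T_\off\to\infty$, since the fitted and perturbed means converge in probability to the true ones. The gain in Theorem~\ref{thm:main}(ii) thus depends on taking the large-ensemble limit first, as the definition of $\widehat\theta_{\UA,T}$ does.

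\appendix

\section{Theoretical analysis of UCB and Thompson Sampling}
\label{app:proofs}

\textbf{Notation.}
In a fixed environment, we label the arms so that arm~1 is optimal. Constants $C$ may change from line to line and depend only on $v_1$, $v_2$ and $\Theta$.

An \emph{ensemble} is a random environment $M$ with nonrandom variances $v_1,v_2$, whose gap satisfies
\begin{equation}
\label{eq:moments}
\E[\Delta^s]<\infty\qquad\text{for all }-1<s\le1.
\end{equation}
Its objective is $R_T(\theta)=\E[\Reg_T(\theta;M)]$. Conditional on almost any $\Doff$, both $\widehat M$ and $\widetilde M$ are ensembles. Indeed, the gap of $\widehat M$ is a positive constant. The gap of $\widetilde M$ is the absolute value of a nondegenerate Gaussian, so it has a bounded density and a finite mean.

\subsection{Main results and proofs}

\subsubsection{Existence of the selected parameters}

\begin{proposition}
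\label{prop:existence}
For every ensemble and every $T$, the objective $R_T$ is continuous and hence attains its minimum on $\Theta$.
\end{proposition}

\begin{proof}
Fix an environment and $\theta_0\in\Theta$, and use the same rewards and multipliers for all $\theta$. The first $T$ actions are determined by the signs of the finitely many quantities
\[
\Yb_{1,m}-\Yb_{2,n}+\sqrt\theta\,\big(\xi_{1,t}/\sqrt m-\xi_{2,t}/\sqrt n\big),\qquad m,n,t\le T.
\]
Each is continuous in $\theta$ and is a nondegenerate Gaussian at $\theta_0$. So the actions are almost surely constant near $\theta_0$. Apply dominated convergence with the bound $T\Delta$, first within the environment and then over the ensemble.
\end{proof}

\subsubsection{Asymmetric regret}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
Lemma~\ref{lem:upper} with $\varepsilon=\Delta/3$ gives, for $T\ge3$,
\begin{equation}
\label{eq:envelope}
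\E[N_2(T)]\le C(1+\Delta^{-2})\,T^{(1-\theta/v)_+}\log T.
\end{equation}
This is the upper bound in (i). The lower bound follows from Lemma~\ref{lem:lower}(i) and $N_2(T)\ge1$. The inequality in (ii) is Lemma~\ref{lem:lower}(ii). For the reverse inequality when $\theta\ge v$, divide the bound of Lemma~\ref{lem:upper} by $\log T$, let $T\to\infty$, and then let $\varepsilon\downarrow0$. All these bounds are uniform in $\theta$.
\end{proof}

\subsubsection{Plug-In and UA selection}

\begin{theorem}[Selection with a general ensemble]
\label{thm:ensemble}
Given an ensemble, let $v^*$ be the largest variance of an arm that is optimal with positive probability, and let $c=\Pi_\Theta(v^*)$. Any minimizers $\theta_T$ of $R_T$ satisfy $\liminf_{T\to\infty}\theta_T\ge c$. If the ensemble takes finitely many values, then $\theta_T\to c$.
\end{theorem}

\begin{proof}
We compare $\theta_T$ with $c$. Put $q=(1-c/v^*)_+$ and let $0<\eta<1$. The expected number of suboptimal pulls is at most $T$ and also obeys \eqref{eq:envelope}. The geometric mean of these two bounds, with weights $\eta$ and $1-\eta$, gives almost surely
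\[
\Reg_T(c;M)\le C\,(\Delta+\Delta^{2\eta-1})\,T^{q+\eta}\log T.
\]
The right side is integrable by \eqref{eq:moments}, and $\eta$ is arbitrary. Hence
\begin{equation}
\label{eq:comparator}
R_T(\theta_T)\le R_T(c)\le T^{q+o(1)}.
\end{equation}

Suppose that $\theta_T\le\theta'<c$ along a subsequence. Then $c>\underline\theta$, so $c\le v^*$, and we can choose $q'$ with $q<q'<1-\theta'/v^*$. With positive probability, the optimal arm of $M$ has variance $v^*$. For each such $M$, Theorem~\ref{thm:regret}(i) gives $T^{-q'}\Reg_T(\theta_T;M)\to\infty$ along the subsequence. By Fatou's lemma $T^{-q'}R_T(\theta_T)\to\infty$ along it too, contradicting \eqref{eq:comparator}.

For a finite ensemble, it remains to show that $\limsup_T\theta_T\le c$. This is trivial if $c=\overline\theta$. Otherwise $c\ge v^*$, and averaging Theorem~\ref{thm:regret}(ii) over the members gives
\[
2\theta_T\,\E[\Delta^{-1}]-o(1)\le\frac{R_T(\theta_T)}{\log T}\le\frac{R_T(c)}{\log T}=2c\,\E[\Delta^{-1}]+o(1).\qedhere
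\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:levels}]
Condition on $\Doff$ and apply Theorem~\ref{thm:ensemble}. The ensemble $\widehat M$ takes one value and has $v^*=\widehat\sigma_{\widehat a}^2$. In $\widetilde M$, each arm is optimal with positive probability, so $v^*=\widehat\sigma_1^2\vee\widehat\sigma_2^2$. Finally, $c_\UA\ge c_\plug$ because $\Pi_\Theta$ is nondecreasing.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Part (i).} Proposition~\ref{prop:levels} and Theorem~\ref{thm:regret}(i), applied in $M^*$, give \eqref{eq:exponents}. By Theorem~\ref{thm:regret}(ii), both regrets tend to infinity, so their logarithms are eventually positive. Since $\sigma^2$ is interior to $\Theta$, the points $x$ and $\Pi_\Theta(x)$ always lie on the same side of $\sigma^2$. In particular, $c_\plug\ne\sigma^2$ almost surely.

If $c_\plug<\sigma^2$, then $q_\plug>0$, and \eqref{eq:exponents} gives $G\ge q_\plug/q_\UA\ge1$, where the ratio is $\infty$ if $q_\UA=0$. If $c_\plug>\sigma^2$, then both selected parameters eventually exceed $\sigma^2$. Both regrets are then of exact order $\log T$ by Theorem~\ref{thm:regret}(ii), so $G=1$.

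\textbf{Part (ii).} On $\mathcal A$ we have $c_\plug<\sigma^2<c_\UA$. Thus $q_\plug>0=q_\UA$, and $G=\infty$. Also $\widehat\theta_{\UA,T}>\sigma^2$ eventually, so $r_{\UA,T}=O(\log T)$.

The two sample variances are i.i.d.\ with a continuous law. Because the data are Gaussian, they are independent of the sample means, and hence of $\widehat a$. Therefore $\PP(\mathcal A)=p(1-p)$, where $p=\PP(\widehat\sigma_1^2<\sigma^2)=\PP(\chi_d^2<d)$ and $d=T_{1,\off}-1$. The central limit theorem gives $p\to1/2$.
\end{proof}

\subsection{Auxiliary lemmas}

Let $Z\sim\cN(0,1)$, $Q(x)=\PP(Z>x)$ and $\ell_T=\sqrt{2\log T}$. We use the standard tail estimates
\begin{equation}
\label{eq:tail}
Q(x)\le\tfrac12e^{-x^2/2},
\qquad
Q(x)\asymp\frac{e^{-x^2/2}}{1+x}
\qquad(x\ge0),
\end{equation}
where $\asymp$ means that the ratio lies between two positive absolute constants \citep[for the second, see][]{gordon1941}. For both algorithms and each arm $a$,
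\begin{equation}
\label{eq:exceed}
\sum_{t=3}^T\PP(\xi_{a,t}>\ell_T)\le\tfrac12,
\end{equation}
since each term is $0$ for UCB and at most $1/(2T)$ for TS.

\begin{lemma}[Upper bound]
\label{lem:upper}
For all $T\ge3$, $\theta\in\Theta$ and $0<\varepsilon<\Delta/2$,
\[
\E[N_2(T)]\le2+\frac{2\theta\log T}{(\Delta-2\varepsilon)^2}+\frac{C}{\varepsilon^2}\,T^{(1-\theta/v_1)_+}\sqrt{\log T}.
\]
\end{lemma}

\begin{proof}
Put $b=\mu_1-\varepsilon$. Apart from the initial pull, call a pull of arm~2 in a round $t\le T$ \emph{high} if $U_2(t)>b$, and \emph{low} otherwise.

\textbf{High pulls.}
At a high pull with $N_2(t-1)=n$, at least one of the following holds:
\[
\xi_{2,t}>\ell_T,\qquad
\ell_T\sqrt{\theta/n}>\Delta-2\varepsilon,\qquad
\Yb_{2,n}>\mu_2+\varepsilon.
\]
Different pulls have different $n$. By \eqref{eq:tail} and \eqref{eq:exceed}, the expected number of high pulls is at most
\[
\frac12+\frac{2\theta\log T}{(\Delta-2\varepsilon)^2}+\sum_{n\ge1}e^{-n\varepsilon^2/(2v_2)},
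\]
and the last sum is at most $2v_2/\varepsilon^2$.

\textbf{Low pulls.}
Let $L_m$ count the low pulls made while $N_1(t-1)=m$. At each of them $U_1(t)\le U_2(t)\le b$, so
\[
\xi_{1,t}\le X_m:=(b-\Yb_{1,m})\sqrt{m/\theta}.
\]
We claim that
\begin{equation}
\label{eq:odds}
\E[L_m]\le\E[f(X_m)],\qquad\text{where } f(x)=\min\Big\{T,\ \frac{1-Q(x)}{Q(x)}\Big\}.
\end{equation}
Clearly $L_m\le T$. For UCB, such a pull requires $X_m>0$ and $t\le e^{X_m^2/2}$. The claim follows because $e^{x^2/2}\le(1-Q(x))/Q(x)$ for $x>0$, by \eqref{eq:tail}.

For TS, condition on all rewards and all multipliers of arm~2, and write $\PP'$ and $\E'$ for the conditional probability and expectation. The event $B_t=\{N_1(t-1)=m,\ U_2(t)\le b\}$ is then determined by the earlier multipliers of arm~1, so it is independent of $\xi_{1,t}$. On $B_t\cap\{\xi_{1,t}>X_m\}$, arm~1 receives its $(m+1)$st pull, which happens for at most one $t$. Hence
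\[
Q(X_m)\sum_{t=3}^T\PP'(B_t)\le1,
\qquad
\E'[L_m]\le(1-Q(X_m))\sum_{t=3}^T\PP'(B_t).
\]
Thus $\E'[L_m]\le f(X_m)$, which proves \eqref{eq:odds}.

\textbf{Summing over $m$.}
Let $\lambda=\sqrt{v_1/\theta}$, which stays in a compact subset of $(0,\infty)$. The variable $X_m$ has the law of $\lambda Z-\varepsilon\sqrt{m/\theta}$, and $f$ is nondecreasing. Comparing the sum with an integral and substituting $x=\lambda Z-\varepsilon\sqrt{s/\theta}$, we get
\begin{equation}
\label{eq:integral}
\sum_{m\ge1}\E[f(X_m)]
\le\E\int_0^\infty f\big(\lambda Z-\varepsilon\sqrt{s/\theta}\big)\,ds
=\frac{2\theta}{\varepsilon^2}\int_{-\infty}^{\infty}f(x)\,\E[(\lambda Z-x)_+]\,dx.
\end{equation}
For $x\le0$, we have $f(x)\le2Q(|x|)\le e^{-x^2/2}$ and $\E[(\lambda Z-x)_+]\le\lambda+|x|$. This half-line contributes at most $C$ to the last integral.

For $x>0$, put $y=\min\{x,\ell_T\}$. By \eqref{eq:tail} and $T=e^{\ell_T^2/2}$,
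\[
f(x)\le C(1+x)\,e^{y^2/2},
\qquad
\E[(\lambda Z-x)_+]=\int_x^\infty Q(z/\lambda)\,dz\le\frac{C\,e^{-x^2/(2\lambda^2)}}{1+x}.
\]
The factors $1+x$ cancel. Since $x^2\ge y^2+(x-\ell_T)_+^2$, the product is at most
\[
C\,e^{(1-\theta/v_1)y^2/2}\,e^{-(x-\ell_T)_+^2/(2\lambda^2)}
\le C\,T^{(1-\theta/v_1)_+}\,e^{-(x-\ell_T)_+^2/(2\lambda^2)}.
\]
The last factor has integral $\ell_T+\lambda\sqrt{\pi/2}$ over $x>0$. So \eqref{eq:integral} is at most $C\varepsilon^{-2}T^{(1-\theta/v_1)_+}\sqrt{\log T}$. Adding the high pulls and the initial pull proves the lemma.
\end{proof}

\begin{lemma}[Lower bounds]
\label{lem:lower}
In a fixed environment, as $T\to\infty$ and uniformly in $\theta\in\Theta$,
\[
\textup{(i)}\quad\E[N_2(T)]\ge T^{1-\theta/v_1-o(1)},
\qquad\qquad
\textup{(ii)}\quad\E[N_2(T)]\ge(1-o(1))\frac{2\theta\log T}{\Delta^2}.
\]
\end{lemma}

\begin{proof}
For uniformity, it suffices to let $\theta=\theta_T$ be an arbitrary deterministic sequence in $\Theta$.

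\textbf{Part (i).}
By the strong law and the Borel--Cantelli lemma, $\Yb_{2,n}-|\xi_{2,n+2}|\,(\overline\theta/n)^{1/2}\to\mu_2$ almost surely. The infimum $\Gamma$ of this sequence over $n\ge1$ is therefore finite, and we can fix $g$ with $\PP(\Gamma>g)\ge1/2$. The three events
\[
\{\Gamma>g\},\qquad
\Big\{\max_{3\le t\le T}\xi_{1,t}\le\ell_T\Big\},\qquad
\big\{\Yb_{1,1}\le g-\ell_T\sqrt\theta\big\}
\]
are independent. The second has probability at least $1/2$ by \eqref{eq:exceed}. The third has probability $Q\big(\ell_T\sqrt{\theta/v_1}+O(1)\big)=T^{-\theta/v_1+o(1)}$ by \eqref{eq:tail}.

Suppose all three occur. If arm~1 has been pulled only once before a round $t\in[3,T]$, then $N_2(t-1)=t-2$ and $U_1(t)\le g<\Gamma\le U_2(t)$, so arm~2 is pulled. By induction $N_2(T)=T-1$, which proves (i).

\textbf{Part (ii).}
We may restrict attention to those $T$ with $\E[N_2(T)]\le2\overline\theta\log T/\Delta^2$, since the bound holds for the others. Divide the rounds in $(T/2,T]$ into $\lceil\log^2T\rceil$ blocks whose lengths differ by at most one. In some block $W$, the expected number of pulls of arm~2 is $O(1/\log T)$. By Markov's inequality, with probability tending to one,
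\begin{equation}
\label{eq:quiet}
\text{arm 2 is never pulled in }W,\qquad\text{and}\qquad N_2(T)\le T/4.
\end{equation}

The block $W$ is deterministic and has length $T^{1-o(1)}$. Writing $\op(1)$ for terms that tend to zero in probability, we therefore have
\begin{equation}
\label{eq:max}
\max_{t\in W}\xi_{a,t}=(1+\op(1))\,\ell_T,\qquad a=1,2.
\end{equation}
This is immediate for UCB. For TS, the maximum is at most $\alpha\ell_T$ with probability $(1-Q(\alpha\ell_T))^{|W|}$, and $|W|\,Q(\alpha\ell_T)=T^{1-\alpha^2+o(1)}$ tends to $\infty$ for $0<\alpha<1$ and to $0$ for $\alpha>1$.

On the event \eqref{eq:quiet}, arm~1 has at least $T/4-1$ pulls before each round of $W$. The strong law and \eqref{eq:max} then give $\max_{t\in W}U_1(t)\le\mu_1+\op(1)$. Let $\tau$ be the round of $W$ that maximizes $\xi_{2,t}$, and let $n=N_2(\tau-1)$. On \eqref{eq:quiet}, arm~1 is pulled in round $\tau$, so
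\begin{equation}
\label{eq:compare}
\Yb_{2,n}+(1+\op(1))\,\ell_T\sqrt{\theta/n}=U_2(\tau)\le U_1(\tau)\le\mu_1+\op(1).
\end{equation}
Since $\inf_k\Yb_{2,k}>-\infty$ almost surely and $\ell_T\sqrt\theta\to\infty$, this forces $n\to\infty$ in probability. Hence $\Yb_{2,n}=\mu_2+\op(1)$ by the strong law, and \eqref{eq:compare} becomes $\ell_T\sqrt{\theta/n}\le\Delta+\op(1)$. Thus, for each $\eta\in(0,1)$, with probability tending to one,
\[
N_2(T)\ge n\ge(1-\eta)\frac{2\theta\log T}{\Delta^2}.
\]
Taking expectations and letting $\eta\downarrow0$ proves (ii).
\end{proof}

\end{document}
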